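\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Round--Communication Tradeoffs for\\ Distributed Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study PAC learning with malicious errors when the data are spread over $k$ machines. Let $d$ be the VC-dimension, $b$ the bit length of an example, $\lambda>0$ the outlier rate and $\epsilon$ the target error, and put $\Delta=\epsilon-\lambda/(1-\lambda)$. For every fixed number $t$ of rounds along a chain of machines, small $\Delta$, and sufficiently large $d$ and $b$, we prove that the worst-case communication complexity is
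\[
\Theta\big(k\,d\,b\,\Delta^{-1/\lceil t/2\rceil}\big).
\]
This improves the bound $\Omega(kd/t^2)$ of Feng (2017). The matching protocol works for every class and every outlier rate below the Kearns--Li limit. With logarithmically many rounds its cost is polylogarithmic in $1/\Delta$, although the number of examples needed is polynomial in $1/\Delta$. We also prove lower bounds for arbitrarily many rounds, for the coordinator model, and for streaming algorithms.
\end{abstract}

\section{Introduction}
Training data collected at several sites are expensive to move, and some of them may be corrupt. The malicious error model \cite{Val85,KL93} describes the corruption: each example is replaced, with probability $\lambda$, by one that an adversary chooses. Even a centralized learner cannot then guarantee a deterministic hypothesis of error below $\lambda/(1-\lambda)$ \cite{KL93}. The distance from the target error $\epsilon$ to this limit is
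\[
\Delta=\epsilon-\frac{\lambda}{1-\lambda}.
\]
How many bits must the sites exchange to come within $\Delta$ of the limit? How much does one more round save? Do outliers make the task more expensive at all?

Feng \cite{Feng17} studied the communication cost of this problem. He gave a lower bound of $\Omega(\frac{1-\epsilon}{1-\lambda}d)$ for one message between two machines, and of $\Omega(\frac{1-2\epsilon}{1-\lambda}\frac{dk}{t^2})$ for $t$ rounds among machines $M_1\leftrightarrow\cdots\leftrightarrow M_k$. The outlier rate changes these bounds by at most a factor of two. We show that its true effect is much larger, and we determine it.

\subsection{Our Contributions}
Our main result, Theorem~\ref{thm:main}, bounds the worst-case cost $R(k,t)$ of $t$-round $k$-machine learning on both sides:
\[
\Omega\big(t^{-5}\,kdb\,\Delta^{-1/\lceil t/2\rceil}\big)\ \le\ R(k,t)\ \le\ O\big(t^{8}\,kdb\,\Delta^{-1/\lceil t/2\rceil}\big).
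\]
For fixed $t$ this is tight up to constants in $k,d,b,\epsilon$ and $\lambda$ simultaneously, over the range in Definition~\ref{def:adm}. The lower bound allows randomization, improper hypotheses and unlimited sampling.

For two machines, one message of $O(db)$ bits suffices when $\lambda=0$. Already at $\lambda=2^{-\Theta(b)}$ the message needs $\Theta(db/\epsilon)$ bits, and its length grows as $1/\Delta$ near the limit. With $\log(1/\Delta)$ rounds, on the other hand, $O(kdb\log^8(1/\Delta))$ bits suffice for every class. Theorem~\ref{thm:any} shows that this is optimal up to the polylogarithmic factor, whatever the number of rounds.

Our lower bounds concern the hardest class with given $d$ and $b$, whereas Feng's are stated for every class. This restriction is necessary: the class of all functions on $d$ points is learned in one round by forwarding $O(d\log(d/\Delta))$ bits of label counts. We make no claim about running time.

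\subsection{Related Works}
Balcan et al.\ \cite{BBFM12} proved an $\Omega(d)$-bit lower bound for distributed PAC learning. They and Daum\'e et al.\ \cite{DPSV12} used boosting to learn from noiseless data with $O(d\log(1/\epsilon))$ transmitted examples. Kane et al.\ \cite{KLMY19} charge one unit per example. For deterministic noiseless protocols whose transcript determines the output, they prove lower bounds of $\tilde\Omega(d+\log(1/\epsilon))$, and of roughly $\epsilon^{-1/t}$ for $t$ rounds. Braverman et al.\ \cite{BKMS21} nearly settle the bit complexity for halfspaces and two parties.

The closest lower bound is due to Chen, Papadimitriou and Peng \cite{CPP22}. They use lines over a finite field to show that learning $k$ noiseless tasks in one pass, each to error $\epsilon$, takes $\Omega(kdb/\epsilon)$ bits of memory. Their argument needs a third party who tests the hypothesis, and their multi-pass lower bound is for proper learners. We also obtain the factor $b$ from finite geometry, but for improper learners and several rounds, with no tester.

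In the presence of noise, the protocols of \cite{BBFM12,CBC16} lose a constant factor in the noise rate, so they do not approach the Kearns--Li limit. The protocol of Filmus et al.\ \cite{FMM22} avoids this loss at a cost linear in the number of corrupted examples. Agnostic learning to excess error $\Delta$ needs $\tilde\Omega(1/\Delta)$ communication \cite{KLMY19}, so it cannot give our polylogarithmic bound.

For a single machine, Cesa-Bianchi et al.\ \cite{CDFSS99} showed that on the order of $d/\Delta+\epsilon/\Delta^2$ examples are necessary, and that randomized hypotheses can beat the Kearns--Li limit. Blanc \cite{Blanc26} found the optimal error of randomized hypotheses, and noted that heavy points are the only obstacle to rounding them. Our protocol relies on this slack. From \cite{CDFSS99} we also take two devices: spending most of the noise on one ambiguous point, and labeling the heaviest balanced points by majority while randomizing the others. Further borrowed ideas are credited where they are used.

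\section{Problem Setup and Preliminaries}
\paragraph{Robust PAC Learning}
Let $\cH\subseteq\{0,1\}^{\cX}$ have VC-dimension at most $d$, where $|\cX|\le2^b$ and $1\le d\le 2^b$. Let $c\in\cH$ be the target. On each call, a $\lambda$-malicious oracle for a distribution $D$ independently returns $(x,c(x))$, $x\sim D$, with probability $1-\lambda$. Otherwise an adaptive adversary chooses the example. We assume $0<\Delta\le\epsilon\le1/2$ throughout, so $\lambda<1/3$. We write $\cC$ for the set of examples $(x,y)$ with $y=c(x)$, and $\cN$ for its complement. The symbol $\log$ has base two, and information is measured in nats.

\paragraph{Distributed and Online PAC Learning}
Machine $M_i$, $1\le i\le k$, has a $\lambda$-malicious oracle for an unknown distribution $D_i$, and $k\ge2$. For instance, one machine may hold the positive examples and another the negative ones. As in \cite{BBFM12}, the error of $h:\cX\to\{0,1\}$ is $e(h)=\frac1k\sum_iD_i[h\ne c]$. A protocol learns $\cH$ if its output satisfies $e(h)\le\epsilon$ with probability at least $0.9$, for every target, all distributions and every adversary. In the online problem, the samples are concatenated into one stream.

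\paragraph{Communication Protocols and Complexity}
Protocols may use public and private coins and any number of oracle calls. The cost is the largest total number of bits sent in any execution. Given the public coins, the traffic on each link is self-delimiting, so its entropy is at most its expected length. Our lower bounds hold in the following range, where $C$ is a sufficiently large absolute constant.

\begin{definition}\label{def:adm}
Put $\eta=\min\{\lambda,\Delta\}$. The parameters are \emph{$t$-admissible} if
\[
\lambda>0,\qquad \Delta\le10^{-6},\qquad 1\le t\le\log(1/\Delta),\qquad d\ge Ct^3,\qquad b\ge2\log d+Ct\log(1/\eta).
\]
\end{definition}

\section{Main Results on Distributed Robust PAC Learning}
We begin with one message between two machines, then add rounds and machines, and finally describe the matching protocol. The proofs are in the appendix. All implied constants are absolute.

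\subsection{Communication Models}
In the \emph{chain model} $M_1\leftrightarrow\cdots\leftrightarrow M_k$, an odd round passes messages from $M_1$ through to $M_k$, and an even round passes them back. The last recipient announces $h$. For $k=2$ a round is a single message. We write $R(k,t)$ for the least cost of $t$-round learning in this model, maximized over all classes with parameters $d$ and $b$.

In the \emph{coordinator model}, each machine talks only to a coordinator, who has no data and announces $h$. The coordinator can simulate a chain protocol at twice the cost. It can also collect a random sample whose size does not depend on $k$. Hence a lower bound proportional to $k$ holds in this model only for a bounded range of $k$.

\subsection{Tight Bound for $1$-Round $2$-Machine Communication}
\begin{theorem}[Communication Complexity of $1$-Round $2$-Machine Protocols]\label{thm:one}
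For $1$-admissible parameters,
\[
R(2,1)=\Theta\left(\frac{db}{\epsilon-\lambda/(1-\lambda)}\right).
\]
\end{theorem}

The condition $\lambda>0$ is essential, by an observation made in \cite{CPP22}. Without noise, each machine can sample until it has seen all but an $\epsilon$ fraction of its own mass. Then $M_1$ names a consistent member of $\cH$, which takes $O(db)$ bits by Sauer's lemma, and $M_2$ corrects it on the points that $M_2$ has seen. Robustness therefore costs a factor $\Omega(1/\Delta)$.

\subsection{Lower Bound for $t$-Round $2$-Machine Communication}\label{sec:flags}
Fix a prime power $p$ and an integer $m\ge2$. Let $S_0$ be the projective space of dimension $t+2$ over $\mathbb F_p$. The \emph{level} of a subspace is its codimension, so level $t$ consists of planes and level $t+1$ of lines.

A \emph{random tree} rooted at a subspace $S$ of level $j$ is defined recursively. If $j\ge t$, it is the single node $S$. Otherwise $S$ has $m$ independent subtrees, each a random tree rooted at a uniform level-$(j+2)$ subspace of $S$.

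\begin{definition}[Flag Problem]
Choose a uniform flag $S_0\supset S_1\supset\cdots\supset S_{t+1}$, with $S_j$ of level $j$, and independent uniform indices $I_1,\dots,I_t\in[m]$. Build ordered trees $T_0$ and $T_1$ with roots $S_0$ and $S_1$ as follows. For $1\le j\le t$, child number $I_j$ of the node $S_{j-1}$ is $S_{j+1}$. The other $m-1$ subtrees of that node, called \emph{decoys}, are independent random trees rooted at uniform level-$(j+1)$ subspaces of $S_{j-1}$.

The first speaker receives $T_0$ and the other party receives $T_1$. After $t$ alternating messages, the last recipient outputs a Boolean function $h$ on $S_0$. Its \emph{advantage} is $A=|h(S_{t+1})-h(S_t)|$, where $h(S)$ is the average of $h$ over the points of $S$.
\end{definition}

The leaves of the last speaker's tree are $m^{\lceil t/2\rceil}$ lines, and those of the last recipient's tree are $m^{\lfloor t/2\rfloor}$ planes. Neither party is told the indices. For a protocol with inputs $X,Y$ and transcript $\Pi$, the \emph{information cost} is $I(X;\Pi\mid Y)+I(Y;\Pi\mid X)$.

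\begin{lemma}[Round Elimination]\label{lem:re}
Suppose $\Lambda=p^{1/14}\ge100t$. Every private-coin $t$-message protocol for the flag problem with information cost $K$ satisfies
\[
\E A\le\frac{8t+1}{\Lambda}+\frac{4tK}{m(\ln\Lambda-1)}.
\]
\end{lemma}

Standard round elimination \cite{Sen03} requires a message to carry much less than one bit about the relevant subtree. Here it may carry on the order of $(\log p)/t$ bits. We keep track of bounded posterior densities, and use the mixing of subspaces to show that the next index stays hidden. This produces the factor $b$.

\begin{theorem}[Communication Complexity Lower Bound for $t$-Round $2$-Machine Protocols]\label{thm:two}
For $t$-admissible parameters, $R(2,t)=\Omega(t^{-5}\,db\,\Delta^{-1/\lceil t/2\rceil})$.
\end{theorem}

\subsection{Tight Bound for $t$-Round $k$-Machine Communication}
\begin{theorem}[Communication Complexity of $t$-Round $k$-Machine Protocols]\label{thm:main}
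For $t$-admissible parameters and every $k\ge2$,
\[
\Omega\big(t^{-5}\,kdb\,\Delta^{-1/\lceil t/2\rceil}\big)\le R(k,t)\le O\big(t^{8}\,kdb\,\Delta^{-1/\lceil t/2\rceil}\big).
\]
\end{theorem}

Thus the exponent of $1/\Delta$ improves only at every second round. The next bound has no loss in $t$.

\begin{theorem}[Lower Bounds for Any Number of Rounds]\label{thm:any}
For $1$-admissible parameters there is a class whose learning, with any number of rounds, costs $\Omega(kdb)$ bits in the chain model and $\Omega(db\min\{k,1/\Delta\})$ bits in the coordinator model.
\end{theorem}

\subsection{A Communication-Efficient Protocol: Committee Sampling}\label{sec:cs}
The protocol is a form of distributed boosting \cite{BBFM12,DPSV12} with weights capped as in \cite{DW00}. Its weak hypotheses are \emph{committees}, that is, lists of $N$ classifiers. For an example $z$, let $v(z)$ be the number of members that agree with its label, and put
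\[
\psi(z)=\frac{N-v(z)}{v(z)+1}.
\]
A \emph{draw} from a measure $Q$ of mass at most one equals $z$ with probability $Q(z)$ and is blank with the remaining probability. We write $Q(\varphi)=\sum_zQ(z)\varphi(z)$.

\begin{lemma}[Committee Selection]\label{lem:com}
Let $N\ge1$ and $0<\beta,\delta\le1/2$. For some $n=O(N^3d/(\beta\delta))$, there is a randomized rule that maps $2n$ independent draws from $Q$ to a committee of size $N$, described by $O(n(b+N))$ bits. For every $Q$ and every $c\in\cH$, with probability at least $1-\delta$,
\[
Q(\psi\one_{\cC})\le1.1\,Q(\cN)+\beta .
\]
\end{lemma}

Assume $t=2r-1$. For even $t$, the extra round just forwards the output. Set
\[
m=\lceil(4/\Delta)^{1/r}\rceil,\quad N=1000t,\quad L=10^6,\quad \beta=\frac1{480Lt^2Nm},\quad\delta=\frac1{100t}.
\]
The machines first make $n_0=\Theta(t^8dbm/\Delta^2)$ oracle calls in total. Public coins assign each call to a uniformly random machine. Let $P$ be the empirical distribution of all these examples. The protocol keeps a list $F\subseteq\cX$ of heavy points, initially empty. Round $s=1,\dots,t$ runs as follows.

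\begin{enumerate}
\item \emph{Weights.} Let $w_s(z)=\min\{1,m^{j-(r-1)}\}$, where $j$ is the number of earlier committees in which some member errs on $z$. If $s<t$, let $Q_s$ be $w_sP$ restricted to points outside $F$.

If $s=t$, call a point \emph{decided} when at least $r$ of the $2r-2$ earlier committees unanimously give it the same label. Let $Q_t$ be $P$ restricted to the undecided points outside $F$.

\item \emph{Summaries.} Along the chain, compute the mass $\Phi_s$ of $Q_s$, independent draws from $Q_s/\Phi_s$, and estimates $\hat Q_s(z)\in[Q_s(z)-\tau_s,Q_s(z)]$, where $\tau_s=\beta\Phi_s$. (If $\Phi_s=0$, the draws are blank.) If $s=t$, also compute $P(x,0)$ and $P(x,1)$ exactly for every $x$ already in $F$.

\item \emph{Heavy points.} The last recipient adds $x$ to $F$ if $\max_y\hat Q_s(x,y)$ is positive and at least $100\tau_s$. Let $Q_s'$ be $Q_s$ restricted to points outside the new $F$. Then $Q_s'(z)\le101\tau_s$ for all $z$.

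\item \emph{Committee.} That machine blanks the draws that fall in $F$ and applies Lemma~\ref{lem:com} to $Q_s'/\Phi_s$, with size $N$ if $s<t$ and size $4$ if $s=t$. The committee and the new points of $F$ travel along with the next round.
\end{enumerate}

The output $h$ uses pairwise independent fair coins, one per point, given by a random affine function on $\mathbb F_2^b$. A decided point outside $F$ gets its decided label. An undecided point outside $F$ gets the majority label of the last committee, with the coin breaking ties.

For $x\in F$, let $a(x)\ge a'(x)$ be the masses of its two labels as computed or estimated in the last round. Let $\xi(x)=0$ if they are exact and $\xi(x)=\tau_t$ otherwise. In both cases $\xi(x)\le a(x)/100$. Call $x$ \emph{balanced} if $a'(x)>\frac23a(x)$. Choose $\hat\theta\ge0$ to maximize
\begin{equation}\label{eq:theta}
\theta\ \longmapsto\sum_{x\text{ balanced},\ a(x)\le\theta}a(x)-L\theta ,
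\end{equation}
and let $B$ be the set of balanced points with $a(x)>\hat\theta$. The coin labels the balanced points outside $B$, and also the points of $B$ with $a(x)-a'(x)<\xi(x)$. Every other point of $F$ gets the label that attains $a(x)$.

\begin{theorem}\label{thm:upper}
Let $\lambda\ge0$ and $1\le t\le\log(1/\Delta)\le b$. Committee Sampling learns every class with parameters $d,b$ in $t$ rounds, and sends $O(t^8db\,\Delta^{-1/\lceil t/2\rceil})$ bits over each link.
\end{theorem}

Taking $t=\lfloor\log(1/\Delta)\rfloor$ gives total cost $O(kdb\log^8(1/\Delta))$. By Theorem~\ref{thm:any}, this is optimal up to the polylogarithmic factor in the chain model, and in the coordinator model when $k\le1/\Delta$.

\section{Online Robust PAC Learning}
Consider a stream that lists $n$ examples from one oracle and then $n$ from another, where the learner chooses $n$. As in \cite{Feng17}, communication bounds give space bounds.

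\begin{corollary}[Space Complexity of $r$-Pass Online Learning]
For $(2r-1)$-admissible parameters, there is a class for which every $r$-pass learner needs $\Omega(r^{-6}db\,\Delta^{-1/r})$ bits of space. For one pass, the worst-case space complexity is $\Theta(db/\Delta)$.
\end{corollary}
\begin{proof}
Two machines simulate $r$ passes by exchanging the memory state $2r-1$ times, so Theorem~\ref{thm:two} gives the lower bound. For $t=1$, the summaries of Committee Sampling can be updated one example at a time. The analysis in Appendix~\ref{app:upper} is unchanged when the calls are split equally between the two oracles.
\end{proof}

\section{Conclusions}
For any fixed number of rounds, we have determined the worst-case cost of distributed robust learning up to constant factors. In the admissible range, the outlier rate enters only through $\Delta$. The exact dependence on $t$ remains open, and so does the cost in the coordinator model for $k\gg1/\Delta$.

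\appendix
\section{Proofs of Main Results}
\subsection{Tools}
We use the \emph{rectangle property}: in a private-coin protocol, $\Pr[\Pi=\pi\mid x,y]$ is a function of $(\pi,x)$ times a function of $(\pi,y)$. We also use the following bound, for distributions $P,Q$ and $\Lambda>e$:
\begin{equation}\label{eq:tail}
P[P/Q>\Lambda]\le\frac{D(P\|Q)}{\ln\Lambda-1}.
\end{equation}
To see it, put $\varrho=P/Q$ and write $D(P\|Q)=\E_Q[\varrho\ln\varrho-\varrho+1]$. The integrand is nonnegative, and it is at least $\varrho(\ln\Lambda-1)$ when $\varrho>\Lambda$.

\begin{lemma}[Direct Sum, \cite{BBCR10}]\label{lem:ds}
Let a private-coin protocol with transcript $\Pi$ run on independent pairs $(X_u,Y_u)$, $u\in[n]$. Fixing $u$ and $(X_{<u},Y_{>u})$ gives a private-coin protocol for the single pair $(X_u,Y_u)$. Averaged over uniform $u$ and the fixed values, its information cost is at most $2H(\Pi)/n$.
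\end{lemma}
\begin{proof}
The parties sample $X_{>u}$ and $Y_{<u}$ privately from their conditional laws. By independence, $I(X_u;\Pi\mid X_{<u},Y_{\ge u})\le I(X_u;\Pi\mid X_{<u},Y)$. These terms sum to $I(X;\Pi\mid Y)\le H(\Pi)$. The other direction is symmetric.
\end{proof}

Let $\varphi$ be a function on the points of a projective space over $\mathbb F_p$, and let $\ell$ be a uniform line. Then
\begin{equation}\label{eq:line}
\E_\ell\big(\varphi(\ell)-\E\varphi\big)^2\le\operatorname{Var}(\varphi)/p .
\end{equation}
Indeed, two independent uniform points of $\ell$ coincide with probability $1/(p+1)$. Otherwise they form a uniform pair of distinct points, on which the values of $\varphi$ have nonpositive covariance. The next lemma extends this to flags, in the manner of the colored walks of \cite{DD19}.

\begin{lemma}[Mixing]\label{lem:mix}
Condition on $S_0,\dots,S_{j-1}$. If $f$ depends on $(S_j,S_{j+2},\dots)$ and $g$ depends on $(S_{j+1},S_{j+3},\dots)$, then
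\[
|\E fg-\E f\,\E g|\le(t+1-j)\,p^{-1/2}\|f\|_2\|g\|_2.
\]
The bound persists if $f$ and $g$ also use separate independent randomness.
\end{lemma}
\begin{proof}
Independent randomness can be averaged out without increasing the norms. We use downward induction on $j$. For $j=t+1$, the function $g$ is constant. For $j\le t$, condition on $S_j$ and apply the induction hypothesis and Cauchy--Schwarz. This shows that $\E fg$ is within $(t-j)p^{-1/2}\|f\|_2\|g\|_2$ of $\E[\E(f|S_j)\,\E(g|S_j)]$. The flag is a Markov chain, so the last quantity equals $\E[\E(f|S_j)\,\E(g|S_{j+1})]$. In the dual space of $S_{j-1}$, the pair $(S_j,S_{j+1})$ is a uniform incident point and line. By \eqref{eq:line}, the quantity is within $p^{-1/2}\|f\|_2\|g\|_2$ of $\E f\,\E g$.
\end{proof}

The last tool is the ambiguous point of \cite{KL93,CDFSS99}.

\begin{lemma}\label{lem:pad}
Let $\cH$ be obtained from a class $\cH_0$ by adding a point $x_0$ whose label is free. Let $c\in\cH_0$ and distributions $Q_1,\dots,Q_k$ on examples over the old domain be jointly random. Suppose that $\max_iQ_i(\cN)\le\eta$ with probability at least $0.99$. Put $\gamma=\lambda-\eta$. Run a learning protocol for $\cH$, giving $M_i$ independent examples from
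\[
P_i=\gamma\,\delta_{(x_0,0)}+\gamma\,\delta_{(x_0,1)}+(1-2\gamma)Q_i .
\]
Then $Z:=\frac1k\sum_iQ_i[h(x)\ne y=c(x)]\le15\Delta$ with probability at least $0.79$.
\end{lemma}
\begin{proof}
Choose $c(x_0)$ by a fair coin, which is independent of the execution. Suppose $\max_iQ_i(\cN)\le\eta$. Then $\gamma\le P_i(\cN)\le\lambda$. Let $D_i$ be $P_i$ conditioned on $\cC$. Since $(1-\lambda)D_i\le P_i$, a $\lambda$-malicious oracle for $D_i$ can produce $P_i$. If $Z>15\Delta$ and $h(x_0)\ne c(x_0)$, then
\[
e(h)\ge\frac{\gamma}{1-\gamma}+\frac Z3>\frac{\lambda}{1-\lambda}-4\eta+5\Delta\ge\epsilon.
\]
Hence $\frac12\Pr[Z>15\Delta,\ \max_iQ_i(\cN)\le\eta]\le0.1$.
\end{proof}

\subsection{Proof of Round Elimination, Lemma~\ref{lem:re}}
The passage from low information to bounded densities, followed by a mixing bound, is related to \cite{BW12}.

\paragraph{States.} For $1\le j\le t+1$, define the following.
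\begin{itemize}
\item $\omega_j=(S_0,\dots,S_{j-1},I_1,\dots,I_{j-1})$, and $W_j$ is $\omega_j$ together with the first $j-1$ messages.
\item $X_j$ is the subtree rooted at the node $S_j$.
\item $Y_j=(Y_j^1,\dots,Y_j^m)$ lists the subtrees below the node $S_{j-1}$. The list $Y_{t+1}$ is empty.
\end{itemize}
The sender of message $j$ holds $Y_j$, and its recipient holds $X_j$. We have $X_j=(S_j,Y_{j+1})$ and $X_{j+1}=Y_j^{I_j}$.

For a value $w$ of $W_j$, let $\mu_w$ be the law of $(X_j,Y_j,I_j)$ given only the part $\omega_j$ of $w$. Expectations of functions indexed by $w$ are taken under $\mu_w$. The marginals of $X_j$ and $Y_j$ are the same for all values of the indices $I_j,\dots,I_t$. Thus Lemma~\ref{lem:mix} gives
\begin{equation}\label{eq:mix}
|\E f(X_j)g(Y_j)-\E f\,\E g|\le\Lambda^{-6}\|f\|_2\|g\|_2,
\end{equation}
and this remains true after conditioning on any event about $I_j$.

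Given $\omega_j$, the rest of the two inputs consists of decoys, which are independent of each other and of $(X_j,Y_j,I_j)$. So the probability of the first $j-1$ messages given $(\omega_j,X_j,Y_j)$ does not depend on $I_j$. By the rectangle property, given $W_j=w$, $Y_j=y$, $X_j$ and $I_j$, message $j$ has a law $\kappa_w(\cdot\mid y)$ that depends only on $w$ and $y$. Likewise, $h$ is independent of $X_{t+1}$ given $W_{t+1}$.

\paragraph{The invariant.} We construct nonnegative functions $f_w,g_w$ such that
\begin{gather}
\Pr[W_j=w,X_j=x,Y_j=y]\ge\mu_w(x,y)f_w(x)g_w(y),\label{eq:dom}\\
\max f_w\le\Lambda^2\,\E f_w,\qquad\max g_w\le\Lambda^3\,\E g_w.\label{eq:flat}
\end{gather}
By the previous paragraph, \eqref{eq:dom} then also holds with $I_j$ included on both sides. Put $\sigma_j=\sum_w\E f_w\,\E g_w$. Summing \eqref{eq:dom} and using \eqref{eq:mix} and \eqref{eq:flat} gives $1\ge(1-1/\Lambda)\sigma_j$, so $\sigma_j\le2$.

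For $j=1$ take $f=g=1$, so that $\sigma_1=1$. We will pass from $j$ to $j+1$ with
\begin{equation}\label{eq:step}
\sigma_{j+1}\ge\sigma_j-\frac8\Lambda-\zeta,\qquad\text{where }\zeta=\frac{4K}{m(\ln\Lambda-1)}.
\end{equation}
We drop the subscript $j$ from $X,Y,\omega$, and discard every $w$ with $\E f_w=0$.

\paragraph{Information about decoys.} Let $\Pr_i$ denote the true law conditioned on $I_j\ne i$. For a value $M$ of message $j$, call $(w,M,z)$ \emph{$i$-exposed} if $\Pr_i[Y^i=z\mid w,M]>\Lambda\mu_w(z)$. Here $\mu_w(z)$ is the common marginal law of the subtrees $Y^i$.

Let $\Theta$ consist of the flag and all indices. Let $\mathsf Y$ and $\mathsf X$ be the whole inputs of the sender and the recipient. Given $\omega$ and $I_j\ne i$, the decoy $Y^i$ is independent of $(\Theta,\mathsf X)$. Since $\Pr[I_j\neq i]\ge1/2$,
\[
I(Y^i;\Pi\mid\omega,I_j\ne i)\le I(Y^i;\Pi\mid\Theta,\mathsf X,I_j\ne i)\le2I(Y^i;\Pi\mid\Theta,\mathsf X).
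\]
The $Y^i$ are independent given $(\Theta,\mathsf X)$, and $\Pi$ is independent of $\Theta$ given both inputs. Therefore
\[
\sum_iI(Y^i;\Pi\mid\Theta,\mathsf X)\le I(\mathsf Y;\Pi\mid\Theta,\mathsf X)\le I(\mathsf Y;\Pi\mid\mathsf X)\le K.
\]
By \eqref{eq:tail}, $\frac1m\sum_i\Pr_i[i\text{-exposed}]\le\zeta/2$.

\paragraph{Bounding the sender's density.} Let $g_w^i(y)=g_w(y)$ if $\E[f_w(X)\mid Y=y,I_j\ne i]\ge\frac12\E f_w$, and let $g_w^i(y)=0$ otherwise. By \eqref{eq:mix}, this conditional expectation has standard deviation at most $\Lambda^{-4}\E f_w$. By Chebyshev's inequality the second case has probability at most $4\Lambda^{-8}$. So \eqref{eq:flat} gives $\E g_w^i\ge(1-1/\Lambda)\E g_w$.

Define
\[
\tilde G_{w,M,i}(z)=\E\big[g_w^i(Y)\,\kappa_w(M\mid Y)\bigm|Y^i=z\big].
\]
By \eqref{eq:dom} and the definition of $g_w^i$,
\[
\E f_w\cdot\mu_w(z)\,\tilde G_{w,M,i}(z)\le2\,{\Pr}_i[w,M,Y^i=z].
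\]
Let $G_{w,M,i}(z)$ be zero if $(w,M,z)$ is $i$-exposed, and equal to $\tilde G_{w,M,i}(z)$ otherwise. Put $\bar G_w=\frac1m\sum_{M,i}G_{w,M,i}$, so that $\bar G_w\le\max g_w$. The last inequality yields
\begin{equation}\label{eq:G}
\E f_w\cdot\max G_{w,M,i}\le2\Lambda\,{\Pr}_i[w,M],\qquad
\sum_w\E f_w\,\E\bar G_w\ge\sigma_j-\frac2\Lambda-\zeta .
\end{equation}

\paragraph{The next state.} Let $F_w(S)=\E[f_w\mid S_j=S]$ if this is at least $\E f_w/\Lambda$, and let $F_w(S)=0$ otherwise. A value of $W_{j+1}$ has the form $w'=(w,S,i,M)$. \emph{Keep} $w'$ if
\[
F_w(S)>0\qquad\text{and}\qquad\E f_w\cdot\E[G_{w,M,i}(X_{j+1})\mid S_j=S]\ge\tfrac2\Lambda{\Pr}_i[w,M].
\]
For a kept $w'$ set
\[
f_{w'}(z)=G_{w,M,i}(z),\qquad g_{w'}(y')=\tfrac1m\,\mu_w(S)\,f_w(S,y').
\]
For every other $w'$ set both functions to zero.

Property \eqref{eq:flat} for $w'$ follows from the keeping conditions, \eqref{eq:G}, and $\max f_w\le\Lambda^2\E f_w$. To obtain \eqref{eq:dom} for $w'$, take \eqref{eq:dom} for $w$ with $I_j=i$, multiply by $\kappa_w(M\mid y)$, and sum over the independent decoys $Y^{i'}$, $i'\ne i$.

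The second keeping condition removes at most $\frac1m\sum_{w,M,i}\frac2\Lambda\Pr_i[w,M]\le2/\Lambda$ from $\sigma_{j+1}$. Hence
\begin{align*}
\sigma_{j+1}&\ge\sum_w\E[F_w(S_j)\,\bar G_w(X_{j+1})]-\frac2\Lambda\\
&\ge\sum_w\E F_w\,\E\bar G_w-\frac4\Lambda\ \ge\ \sum_w\E f_w\,\E\bar G_w-\frac6\Lambda.
\end{align*}
The second inequality uses \eqref{eq:mix} for each value of $I_j$, together with \eqref{eq:flat} and $\sigma_j\le2$. The third uses $\E F_w\ge(1-1/\Lambda)\E f_w$. With \eqref{eq:G}, this proves \eqref{eq:step}.

\paragraph{The output.} At $j=t+1$, each $g_w$ is a constant, and under $\mu_w$ the input $X_{t+1}$ is a uniform line in $S_t$. The right side of \eqref{eq:dom} then has total mass exactly $\sigma_{t+1}\le1$. By \eqref{eq:flat}, \eqref{eq:line} and the conditional independence of $h$, this part of the distribution contributes at most $\Lambda^2p^{-1/2}\le1/\Lambda$ to $\E A$. The remainder contributes at most $1-\sigma_{t+1}\le t(8/\Lambda+\zeta)$. \qed

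\subsection{Proof of the $t$-Round Bounds, Theorems~\ref{thm:one}, \ref{thm:two} and \ref{thm:main}}\label{app:main}
Theorems~\ref{thm:one} and \ref{thm:two} are special cases of Theorem~\ref{thm:main}, whose upper bound is Theorem~\ref{thm:upper}. We prove its lower bound. Let $r=\lceil t/2\rceil$ and $m=\lfloor(400\Delta)^{-1/r}\rfloor$. Let $p$ be the largest power of two with $dp^{t+3}\le2^b$. Admissibility gives
\[
m\ge2,\qquad\log p\ge\frac b{16t},\qquad p\ge\frac{200}{\eta^2},\qquad\Lambda\ge100t.
\]

\paragraph{The class.} A flag labels $x\in S_0$ with $1$ exactly when $\max\{j:x\in S_j\}\equiv t+1\pmod2$. This label is a fixed function of the membership of $x$ in $t+1$ hyperplanes. Hyperplanes have VC-dimension at most $t+3$. By Sauer's lemma, the flag concepts have VC-dimension $v=O(t^2\log(2t))=O(t^3)$.

Take $n=\lfloor(d-1)/v\rfloor=\Omega(d/t^3)$ disjoint copies of $S_0$, each labeled by its own flag. Add a dummy point with label $0$ and the free point $x_0$. The resulting class has VC-dimension at most $d$ and at most $2^b$ points.

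\paragraph{The data.} Draw an independent flag problem on each copy. Give the trees $T_0$ to the first $\lceil k/4\rceil$ machines, and the trees $T_1$ to the last $\lceil k/4\rceil$. For such a machine, $Q_i$ picks a uniform copy, a uniform leaf of its tree there, and a uniform point of that leaf. The label is $1$ if the leaves are lines and $0$ if they are planes. For every other machine, $Q_i$ is concentrated on the dummy example.

Fix the flag and the indices. If a leaf lies in a decoy below $S_{j-1}$, then by symmetry a uniform point of it is uniform in $S_{j-1}$. That point is correctly labeled unless it lies in $S_j$, which has probability at most $1/p$. A point of the leaf $S_t$ is mislabeled with probability at most $1/p$, and a point of $S_{t+1}$ never is. So $\E Q_i(\cN)\le1/p$. There are only two nontrivial distributions $Q_i$, and Markov's inequality shows that Lemma~\ref{lem:pad} applies.

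Let $A_u$ be the advantage of the output on copy $u$. Counting errors on the leaves $S_t$ and $S_{t+1}$ alone gives
\[
Z\ge\frac1{4m^r}\cdot\frac1n\sum_u\Big(1-A_u-\frac1p\Big).
\]
Since $60\Delta m^r\le0.15$, we have $\frac1n\sum_uA_u\ge0.8$ with probability at least $0.79$. Thus $\frac1n\sum_u\E A_u\ge0.6$.

\paragraph{The cut.} Let the protocol have cost $R$. Fix public coins for which the last inequality holds. At least $k/4$ links separate the two blocks of machines, so one of them carries at most $4R/k$ bits in expectation. Across this link we have a private-coin $t$-message protocol for $n$ flag problems. Lemmas~\ref{lem:ds} and \ref{lem:re} give
\[
0.6\le0.09+\frac{4t}{m(\ln\Lambda-1)}\cdot\frac{8R}{kn}.
\]
Hence $R=\Omega(knm\log p/t)=\Omega(t^{-5}kdb\,\Delta^{-1/r})$. \qed

\subsection{Proof of the Bounds for Any Number of Rounds, Theorem~\ref{thm:any}}
Use the class and the values $n,p,\Lambda$ of Appendix~\ref{app:main} with $t=1$. Each copy then has a plane $S_1$ and a line $S_2\subset S_1$. We start with the coordinator model, and average over groups of machines as in \cite{PVZ12}.

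Put $m=\min\{\lfloor k/2\rfloor,\lfloor1/(400\Delta)\rfloor\}$, and form $m$ groups of $\lfloor k/(2m)\rfloor$ machines. Independently for each copy $u$, let $J_u=0$ with probability $1/2$, and otherwise let $J_u$ be uniform in $[m]$. Group $J_u$, if there is one, receives $S_2$. Every other group receives an independent uniform line, and the machines outside the groups receive $S_1$.

Define $Q_i$ as before, with label $1$ for lines and $0$ for planes. Again $\E Q_i(\cN)\le1/p$. Since $(m+1)/(p\eta)\le0.01$, Lemma~\ref{lem:pad} applies. Now
\[
Z\ge\frac1{4m}\cdot\frac1n\sum_u\one[J_u\ne0]\Big(1-A_u-\frac1p\Big).
\]
So $\frac1n\sum_u\one[J_u\ne0](1-A_u)$ is at most $0.16$ with probability at least $0.79$, and its mean is at most $0.37$. It follows that
\begin{equation}\label{eq:adv}
\frac1{mn}\sum_{i,u}\E[A_u\mid J_u=i]\ge0.26.
\end{equation}
Fix public coins for which this holds.

View group $i$ as one party and everybody else, including the coordinator, as the other. Apply Lemma~\ref{lem:ds}. Consider a resulting single-copy protocol with information cost $K$, in which $X$ is the line of group $i$ and $Y$ is the rest of that copy's input. Given $J=0$, the inputs are independent. Therefore
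\[
I(X;\Pi\mid J=0)\le I(X;\Pi\mid Y,J=0)\le2I(X;\Pi\mid Y,J)\le2I(X;\Pi\mid Y),
\]
and the same holds with $X$ and $Y$ exchanged.

Let $P_0$ be the law of $\Pi$ given $J=0$. Let $f_\pi,g_\pi$ be the corresponding posterior densities of $X,Y$ with respect to their priors. By the rectangle property, $\Pr[\pi\mid x,y]=P_0(\pi)f_\pi(x)g_\pi(y)$. Let $\mathcal G$ be the event that $f_\Pi(X)\le\Lambda$ and $g_\Pi(Y)\le\Lambda$. By \eqref{eq:tail},
\[
\Pr[\mathcal G\mid J=0]\ge1-\frac{2K}{\ln\Lambda-1}.
\]
Given $J=i$, the marginals of $X$ and $Y$ are the same as before, and $X$ is a uniform line in $S_1$. Apply Lemma~\ref{lem:mix}, for each $\pi$, to $f_\pi\one[f_\pi\le\Lambda]$ and $g_\pi\one[g_\pi\le\Lambda]$. This gives $\Pr[\mathcal G\mid J=i]\ge\Pr[\mathcal G\mid J=0]-\Lambda^2p^{-1/2}$. The law of $h$ depends only on $(\pi,y)$, so \eqref{eq:line} gives $\E[A\one_{\mathcal G}\mid J=i]\le\Lambda^2p^{-1/2}$. Thus
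\[
\E[A\mid J=i]\le\frac{2K}{\ln\Lambda-1}+\frac2{\Lambda^5}.
\]
If the total cost is $R$, the average of $K$ over groups, copies and fixed values is at most $2R/(mn)$. Comparing with \eqref{eq:adv} gives $R=\Omega(mn\log p)=\Omega(db\min\{k,1/\Delta\})$.

For the chain, take $m=1$ and the two end blocks of Appendix~\ref{app:main}, giving the planes to the block that announces $h$. The same argument shows that each of the at least $k/4$ links between the blocks carries $\Omega(db)$ bits in expectation. \qed

\section{Proofs on the Committee Sampling Algorithm}\label{app:upper}
We use three published facts.
\begin{itemize}
\item \emph{One-inclusion prediction} \cite{HLW94}. There is a deterministic learner whose expected error, on $j$ independent examples labeled by a member of $\cH$, is at most $2d/(j+1)$. On unrealizable samples we let it output the constant $0$.
\item \emph{Frequent items} \cite{MG82}. A deterministic one-pass algorithm with $M$ counters underestimates the count of every item by at most a $1/M$ fraction of the stream length. At most $M$ estimates are nonzero.
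\item \emph{Multiplicative Chernoff bound.} Let $\hat Q$ be the empirical measure of $n$ draws from $Q$, and let $0\le\varphi\le N$. For an absolute constant $C_0$, each of the inequalities $Q(\varphi)\le1.01\hat Q(\varphi)+C_0N\alpha/n$ and $\hat Q(\varphi)\le1.01Q(\varphi)+C_0N\alpha/n$ fails with probability at most $e^{-\alpha}$.
\end{itemize}

\subsection{Proof of Committee Selection, Lemma~\ref{lem:com}}
We generate candidates by subsampling until the noise is missed, as in \cite{KL93}. We choose among them by a penalized form of proportional approval voting, which we analyze by the exchange argument of \cite{ABCEFW17}. The view of classifiers as candidates in this voting rule appears in \cite{KJWCM21}.

\paragraph{Candidates.} Let $q=c_1/N^2$ for a small absolute constant $c_1$. Let $T_1,T_2,\dots$ be independent subsets of $[n]$, each containing each index independently with probability $q$. Let $h_j$ be the one-inclusion predictor trained on the nonblank draws indexed by $T_j$. For the analysis, let $j^*$ be the first $j$ such that $T_j$ contains no draw from $\cN$. Put $h^*=h_{j^*}$ and $\alpha=\ln(5/\delta)$.

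The training set of $h^*$ consists of $j\sim\mathrm{Bin}(n,qQ(\cC))$ independent examples from $Q(\cdot\mid\cC)$, and $\E\frac1{j+1}\le1/(nqQ(\cC))$. By Markov's inequality, except with probability $\delta/5$,
\begin{equation}\label{eq:hstar}
Q(\cC\cap\{h^*\text{ errs}\})\le\frac{10d}{qn\delta}.
\end{equation}
Let $n'$ of the first $n$ draws lie in $\cN$. Since $\E e^{n'}\le e^{2nQ(\cN)}$, we have $n'\le2nQ(\cN)+\alpha$ except with probability $\delta/5$. Also $\E[j^*\mid n']=(1-q)^{-n'}\le e^{2qn'}$. So, except with a further probability $\delta/5$,
\begin{equation}\label{eq:jstar}
\ln j^*\le4qnQ(\cN)+2\alpha.
\end{equation}

\paragraph{Selection.} Let $\hat Q$ be the empirical measure of the other $n$ draws. Put $\mathrm{pen}(j)=C_0N\ln(2j^2)/n$ and $H_v=1+\frac12+\dots+\frac1v$, with $H_0=0$. Choose $(j_1,\dots,j_N)$, with repetitions allowed, to maximize
\[
\sum_z\hat Q(z)H_{v(z)}-\sum_i\mathrm{pen}(j_i).
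\]
A maximizer exists because the first term is bounded and the penalty tends to infinity. The first $n$ draws and the $N$ chosen subsets describe the committee.

Replacing one member by $h^*$ cannot raise the objective. Sum the changes over the $N$ possible replacements. An example on which $h^*$ is right gains $(N-v)/(v+1)=\psi$ in total. Any other example loses at most $1$. Writing $\psi^*=\psi\one[h^*\text{ is right}]$, we get
\[
\hat Q(\psi^*)+\sum_i\mathrm{pen}(j_i)\le\hat Q(h^*\text{ errs})+N\,\mathrm{pen}(j^*).
\]
The candidates and $h^*$ are independent of $\hat Q$, and $\sum_j1/(2j^2)<1$. A weighted union bound therefore shows that, except with probability $\delta/5$, all tuples satisfy
\[
Q(\psi^*)\le1.01\hat Q(\psi^*)+\sum_i\mathrm{pen}(j_i)+C_0N\alpha/n.
\]
Except with probability $\delta/5$, we also have $\hat Q(h^*\text{ errs})\le1.01Q(h^*\text{ errs})+C_0\alpha/n$.

Finally, $Q(\psi\one_{\cC})\le Q(\psi^*)+N\,Q(\cC\cap\{h^*\text{ errs}\})$. Combining these bounds with \eqref{eq:hstar} and \eqref{eq:jstar} gives
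\[
Q(\psi\one_{\cC})\le\big(1.03+O(N^2q)\big)Q(\cN)+O\Big(\frac{Nd}{qn\delta}+\frac{N^2\alpha}n\Big).
\]
Choose $c_1$ small, and then take $n$ to be a large multiple of $N^3d/(\beta\delta)$. \qed

\subsection{Proof of the Upper Bound, Theorem~\ref{thm:upper}}
\paragraph{Communication.} Multiplying the weights by $m^{r-1}$ makes them integers. All totals then have $O(\log(n_0m^r))=O(b)$ bits. Each machine forwards the running total weight and the state of the frequent items algorithm with $1/\beta$ counters. It also forwards the current draws. Independently for each draw, it substitutes a weighted draw of its own, with probability equal to its share of the new running total. This produces independent draws from $Q_s/\Phi_s$.

We have $1/\beta=O(t^3m)$, $|F|\le t/\beta$ and $N=O(b)$, and Lemma~\ref{lem:com} needs $O(t^7dm)$ draws. So each link carries $O(t^8dbm)$ bits in all, where $m=O(\Delta^{-1/r})$. The output is described by the committees, the labeled list $F$ and the affine function. This also takes $\ell=O(t^8dbm)$ bits.

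\paragraph{Reduction to the sample.} Put $u(x)=P(x,1-c(x))$ and $u(X')=\sum_{x\in X'}u(x)$. The \emph{loss} at $x$ is $P(x,c(x))\one[h(x)\ne c(x)]$. We will show that for every fixed $P$ and $c$, with probability at least $0.97$,
\begin{equation}\label{eq:goal}
\text{total loss}\le u(\cX)+m^{-r}.
\end{equation}
To see that this suffices, apply Hoeffding's inequality and a union bound over the $2^{\ell}$ possible outputs. With probability at least $0.99$, the following two statements hold. At most a fraction $\lambda+\Delta/8$ of the calls are corrupted. For every possible output $h$, at least a fraction $(1-\lambda)e(h)-\Delta/8$ of the calls are uncorrupted and misclassified by $h$. Neither statement depends on the adversary's choices. Since $m^{-r}\le\Delta/4$, inequality \eqref{eq:goal} then gives $(1-\lambda)e(h)\le\lambda+\Delta/2$, and so $e(h)\le\epsilon$.

The additions to $F$ in a round do not depend on that round's draws. Hence Lemma~\ref{lem:com} applies in each round, and all $t$ committees satisfy it with probability at least $0.99$. We assume this from now on.

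\paragraph{Boosting.} The boosting error must not grow with noise that sits on a few heavy points, since those points leave no slack. We therefore measure it against
\[
\nu=\sup_{\theta\ge0}\big(U(\theta)-2L\theta\big)\ge0,\qquad\text{where }U(\theta)=\sum_{x:\,u(x)\le\theta}u(x).
\]
A mislabeled example of weight $w$ in the support of $Q_s'$ has $u(x)\le101\tau_s/w$. Summing over $w\in\{1,m^{-1},\dots,m^{1-r}\}$ and using $m\ge2$ gives
\[
Q_s'(\cN)\le\sum_ww\,U(101\tau_s/w)\le2\nu+202Lr\tau_s.
\]
Put $E_s=3\nu+240Lt\tau_s$. By Lemma~\ref{lem:com}, both $Q_s'(\cN)$ and $Q_s'(\psi\one_{\cC})$ are at most $E_s$.

Let $s<t$. Wherever some member errs, we have $\psi\ge1/N$. Such examples therefore have $Q_s'$-mass at most $2NE_s$, and
\[
\Phi_{s+1}\le\Phi_s+2mNE_s.
\]
This includes the case $s+1=t$, because both examples at an undecided point have weight $w_t=1$. By the choice of $\beta$, we get $E_{s+1}\le(1+1/t)E_s$. Since $\Phi_1=m^{1-r}$, we have $E_1=3\nu+m^{-r}/(2tN)$. Hence
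\begin{equation}\label{eq:E}
E_s\le9\nu+m^{-r}\qquad(1\le s\le t).
\end{equation}

\paragraph{The available slack.} Let $\nu'=u(\cX\setminus B)$ and $V=\nu'+m^{-r}$. At a balanced point, both true label masses lie in $[\frac23a(x),1.01a(x)]$. Since $\hat\theta$ maximizes \eqref{eq:theta}, we have $\sum_{x\in B,\,a(x)\le\theta}a(x)\le L\theta$ for all $\theta\ge0$. It follows that
\[
\sum_{x\in B,\ u(x)\le\theta}u(x)\le1.01\cdot\tfrac32L\theta\le2L\theta .
\]
Thus $U(\theta)\le\nu'+2L\theta$ for all $\theta$, which means $\nu\le\nu'$. By \eqref{eq:E}, $E_s\le9V$ for all $s$, and
\[
\tau:=\tau_t\le\frac{9V}{240L}\le4\cdot10^{-8}\,V.
\]

\paragraph{Loss outside $B$.} There are four kinds of points. Means and variances are over the final coins.
\begin{enumerate}
\item \emph{Decided points outside $F$.} If the label is wrong, then $r$ committees are unanimously wrong. In the round $s$ of the $r$-th of them, the example $(x,c(x))$ has weight $1$ and $\psi=N$. The loss on these points is therefore at most $\sum_{s<t}E_s/N\le0.009V$.

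\item \emph{Undecided points outside $F$.} Call this set $X'$. For the committee of four, $v=0,1,2$ give $\psi=4,\frac32,\frac23$ and error probabilities $1,1,\frac12$. So the error probability is always at most $\frac34\psi$. By Lemma~\ref{lem:com}, the mean loss is at most $0.825\,u(X')+\tau\le V$. Each example here has mass at most $101\tau$, so the variance is at most $51\tau V$.

\item \emph{Unbalanced points of $F$.} If the label is wrong, then $u(x)\ge a(x)$, and the loss is at most $a'(x)+\xi(x)\le0.68\,u(x)$.

\item \emph{Balanced points outside $B$.} The mean loss at $x$ is at most $0.505\,a(x)\le0.76\,u(x)$. Let $\Sigma$ be the sum of $a(x)$ over these points. Then $\Sigma\le\frac32\nu'$, and comparing $\hat\theta$ with $0$ in \eqref{eq:theta} gives $\hat\theta\le\Sigma/L$. The variance is at most $0.26\,\hat\theta\,\Sigma\le V^2/L$.
\end{enumerate}
The coins are pairwise independent, so the total variance is at most $4\cdot10^{-6}V^2$. By Chebyshev's inequality, with probability at least $0.99$ the loss outside $B$ is at most $(0.009+0.825+0.02)V+\tau$.

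\paragraph{Loss on $B$.} If $a(x)-a'(x)\ge\xi(x)$, the chosen label has at least half of the true mass at $x$, so the loss is at most $u(x)$.

Suppose there are $j$ other points in $B$. Each has $\xi(x)=\tau$ and $a(x)\ge100\tau$, and is labeled by its coin. At such a point, the loss minus $u(x)$ is at most $2\tau$ if the coin is wrong. It equals $-u(x)\le-4\tau$ if the coin is right. By Chebyshev's inequality, with probability at least $0.99$ these differences sum to at most $-j\tau+30\tau\sqrt j\le225\tau$.

Altogether, with probability at least $0.97$, the total loss is at most
\[
u(B)+0.854V+226\tau\le u(B)+V=u(\cX)+m^{-r}.
\]
This is \eqref{eq:goal}. \qed

\end{document}
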